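# One Short Proof of the PAC, Order, and Sign Lower Bounds for Perceptron-like Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt proved that polynomially many correction steps do not suffice for a Perceptron-like rule to PAC identify, order identify, or sign identify Boolean threshold functions. We derive all three theorems from one observation. Suppose a neuron is trained to compare two $k$-bit numbers, on examples in which the numbers differ by at most one. Then it needs $2^k-1$ corrections just to make each bit of the first number outweigh the corresponding bit of the second, and each of the three criteria demands at least this much. The proof uses no bound on the size of weights, no specifying set, and no result from the literature. It holds for every correction increment, every initial weight vector, and every order of presentation.

## 1 Introduction

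The Perceptron rule always converges on separable data, but it may take exponentially long. The usual explanation is that some threshold functions need very large weights, which a rule with fixed increments is slow to build. One might therefore hope that the rule becomes fast when less than exact identification is asked of it.

[Schmitt, 1996] refuted this hope for three weaker criteria. PAC identification asks for a small error under the distribution of the examples. Order identification asks for the correct ranking of the inputs. Sign identification asks only for the correct signs of the weights. His proofs rest on two imported facts about a function with Fibonacci weights: its integer representations are exponentially large, and $n+1$ examples single it out among all threshold functions. The last two criteria can be met with small weights, so each of them needs a further target function, with extra inputs whose weights the teacher keeps from being corrected.

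We give a proof that does not pass through large weights. We group the inputs into pairs and show that it takes exponentially long to get the two weights of every pair into the right order. The reason is that one linear function of the weights has exponentially far to go and moves by at most one increment per correction. Each criterion fails as long as a single pair is out of order. One target, one sample, and one lemma thus give all three theorems, and there is no recurrence to solve. The proof also covers arbitrary initial weights, whereas the original proofs are carried out for the zero vector.

Section 2 describes the model and earlier work and proves the lemma. Sections 3, 4, and 5 each define one criterion and deduce its lower bound. Section 6 collects some by-products and open questions.

## 2 Preliminaries

Real weights $w_1,\dots,w_n$ and a real threshold $t$ represent the *Boolean threshold function* $g:\{0,1\}^n\to\{0,1\}$ with $g(z)=1$ iff $w\cdot z\ge t$. A *Perceptron-like learning rule* is given, for each $n$, by an initial vector $(w,t)$ and a *correction increment* $c>0$. Both are arbitrary but do not depend on the *target* $f$. When the current *hypothesis* $g$ disagrees with $f$ on an example $z$, the rule makes the correction

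$$(w,t)\ \leftarrow\ \begin{cases}(w+cz,\ t-c)&\text{if } f(z)=1,\\ (w-cz,\ t+c)&\text{if } f(z)=0.\end{cases}$$

The earlier lower bounds closest to ours rest on the size of solution vectors. [Anthony and Shawe-Taylor, 1993] showed in this way that the rule can take exponential time to fit a small Boolean sample. [Schmitt, 1996; 1998] obtained the three theorems reproved here. [Servedio, 2002] showed that PAC identification fails even under the uniform distribution, using the much deeper weight bound of [Håstad, 1994]. Simple versions of the size argument are now set as exercises, see [Mohri *et al.*, 2018, Exercise 8.1] for inputs from $\{-1,0,1\}$ and compare [Servedio, 2023, Problem 2] for Boolean inputs.

Our target is the comparison function, a classical example of a function that needs exponential weights (see [Siu and Bruck, 1991]). Our examples are the ones commonly used to prove that fact, but we do not use the fact itself. What we have not found in earlier work is Lemma 1 below and the reduction of all three criteria to it.

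Fix a rule and let $n=2k$. Group the inputs into pairs $x_i,y_i$ with weights $u_i,v_i$, where $0\le i<k$. In each pair, assign the two names so that

$$u_i\le v_i\quad\text{in the initial weight vector.}\tag{1}$$

We read an input vector as a pair $(x,y)$ of binary numbers $x=\sum_i 2^ix_i$ and $y=\sum_i 2^iy_i$. From now on the target is

$$f(x,y)=1\quad\text{iff}\quad x\ge y .$$

This is a threshold function, with weight $2^i$ on $x_i$, weight $-2^i$ on $y_i$, and threshold $0$. The sample $A$ consists of the $n$ points

$$a_i=(2^i,\ 2^i-1),\qquad b_i=(2^i-1,\ 2^i)\qquad(0\le i<k).$$

All of them satisfy $|x-y|=1$, and $f(a_i)=1$, $f(b_i)=0$.

**Lemma 1** *After fewer than $2^k-1$ corrections, all on examples with $|x-y|\le1$, there is an $i$ with $u_i\le v_i$.*

**Proof.** Let $\Delta_i$ be the net change of $u_i-v_i$ since the start. A correction on $(x,y)$ adds $\pm c(x_i-y_i)$ to $\Delta_i$, with the same choice of sign for all $i$. Hence each $\Delta_i$ is an integer multiple of $c$, and the correction changes $\sum_i2^i\Delta_i$ by $\pm c(x-y)$, which is at most $c$.

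If $u_i>v_i$ for all $i$, then by (1) each $\Delta_i$ is positive and therefore at least $c$. The sum has then risen from $0$ to at least $c(2^k-1)$, which takes at least $2^k-1$ corrections. $\square$

The sum in this proof is the change in the inner product of the current weights with the target weights. The convergence proof of [Novikoff, 1962] bounds the growth of this quantity from below. Here it is bounded from above.

## 3 PAC identification

The first criterion adapts the model of [Valiant, 1984]. This definition and the two that follow are those of [Schmitt, 1996].

**Definition 1** *A rule* PAC identifies *the Boolean threshold functions* in polynomial time *if there are polynomials $p,q$ with the following property. For every $n$, every threshold function on $\{0,1\}^n$ as target, every distribution $P$ on $\{0,1\}^n$, and all $\varepsilon,\delta\in(0,1)$, train the rule on $p(n,1/\varepsilon,1/\delta)$ independent examples from $P$, which may be reused. Then with probability at least $1-\delta$ it reaches, within $q(n,1/\varepsilon,1/\delta)$ corrections, a hypothesis whose error under $P$ is at most $\varepsilon$.*

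**Theorem 1** *No Perceptron-like rule PAC identifies the Boolean threshold functions in polynomial time.*

**Proof.** Let $P$ be uniform on $A$, and let $g$ be any hypothesis reached with fewer than $2^k-1$ corrections. By Lemma 1 there is a least $i$ with $u_i\le v_i$. Since $v_j<u_j$ for all $j<i$,

$$u_i+\sum_{j<i}v_j\ \le\ v_i+\sum_{j<i}u_j. \tag{2}$$

The left side is the weighted sum at $a_i$, and the right side is the weighted sum at $b_i$. Thus $g(a_i)\le g(b_i)$, so $g$ misclassifies $a_i$ or $b_i$. Its error is at least $1/n$, whichever examples were drawn.

Take $\varepsilon=1/(n+1)$ and $\delta=1/2$. For any polynomial $q$ and all large even $n$ we have $q(n,n+1,2)<2^{n/2}-1$, and the probability of success is then $0$. $\square$

As in Schmitt's proof, the device of spreading the distribution over a hard sample is that of [Pitt and Valiant, 1988].

The proof also shows that training on $A$ cannot come to rest early: until $2^k-1$ corrections have been made, some point of $A$ calls for another. So the next two theorems hold also when the rule must actually be given all the corrections it is allowed.

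## 4 Order identification

For two inputs $r,s$ of a Boolean function $h$, write $r\succsim_h s$ if changing $(r,s)$ from $(0,1)$ to $(1,0)$ never decreases $h$, whatever the other inputs are. Two functions have the *same variable order* if their relations $\succsim$ coincide.

**Definition 2** *A rule* order identifies *the Boolean threshold functions* in polynomial time *if there are polynomials $p,q$ with the following property. For every threshold function on $n$ inputs as target and every sequence of at most $p(n)$ of its examples, repeated application of the rule reaches, within $q(n)$ corrections, a hypothesis with the same variable order as the target.*

**Theorem 2** *No Perceptron-like rule order identifies the Boolean threshold functions in polynomial time.*

**Proof.** Given $q$, choose $n=2k$ with $q(n)<2^k-1$, and train on any sequence from $A$. By Lemma 1, every hypothesis $g$ reached within $q(n)$ corrections has $u_i\le v_i$ for some $i$, and hence $y_i\succsim_g x_i$. But $y_i\succsim_f x_i$ is false, because $f(0,2^i)=0$ and $f(2^i,0)=1$. $\square$

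## 5 Sign identification

A threshold function is *non-degenerate* if it depends on all of its inputs, so that no representation of it gives an input the weight $0$.

**Definition 3** *A rule* sign identifies *the non-degenerate Boolean threshold functions* in polynomial time *if there are polynomials $p,q$ with the following property. For every such function on $n$ inputs as target and every sequence of at most $p(n)$ of its examples, repeated application of the rule reaches, within $q(n)$ corrections, weights $w$ such that some representation $(w^*,t^*)$ of the target satisfies $w_jw_j^*>0$ for $j=1,\dots,n$.*

**Theorem 3** *No Perceptron-like rule sign identifies the non-degenerate Boolean threshold functions in polynomial time.*

**Proof.** At the point $(0,2^i)$ the value of $f$ is $0$. It becomes $1$ if $x_i$ is switched on, and also if $y_i$ is switched off. So $f$ is non-degenerate, and each of its representations gives $x_i$ a positive weight and $y_i$ a negative one. Sign identification therefore requires $u_i>0>v_i$ for all $i$. By Lemma 1, no sequence from $A$ achieves this in fewer than $2^{n/2}-1$ corrections, which exceeds $q(n)$ for all large even $n$. $\square$

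## 6 Conclusions and open questions

The three lower bounds have a common cause: each criterion requires $u_i>v_i$ for all $i$, and this alone costs $2^{n/2}-1$ corrections. We add three remarks, none of which is needed for the theorems.

*The size of the bound.* Schmitt's theorems assert that no polynomial suffices, and his proofs give $\Omega(\phi^n)$, where $\phi$ is the golden ratio. Our common bound has the smaller base $\sqrt2$. For PAC identification from the zero vector, however, our argument gives base $2$. In that case $\Delta_i=u_i-v_i$. Classifying all of $A$ correctly requires (2) to fail for every $i$, that is, $\Delta_i\ge c+\sum_{j<i}\Delta_j$. Hence $\Delta_i\ge2^ic$, which is the classical weight bound. The sum in Lemma 1 then shows that at least $\sum_{i<k}4^i=(2^n-1)/3$ corrections were made.

*No information has to be withheld.* Enlarge $A$ by the points $(2^i,2^i)$ and $(2^i-1,2^i-1)$ for $0\le i<k$. Lemma 1, and with it the proofs of Theorems 2 and 3, still applies. Yet these at most $2n$ examples determine both the signs and the variable order. To see this, let a threshold function $g$ agree with $f$ on them. Comparing $b_i$ with the two new points gives $u_i>\sum_{j<i}u_j$ and $v_i<\sum_{j<i}v_j$. So $u_i>0>v_i$, and $g$ is nondecreasing in the number $x$ and nonincreasing in the number $y$. It follows that

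$$g(2^i,2^i)>g(2^j,2^i)\quad\text{and}\quad g(2^i-1,2^j)>g(2^i-1,2^i)\qquad\text{for } j<i,$$

and that $g(2^i,0)>g(0,2^j)$ for all $i,j$. Any two inputs of a threshold function are comparable. Thus every such $g$, including $f$, has the strict order $x_{k-1}\succ\dots\succ x_0\succ y_0\succ\dots\succ y_{k-1}$.

*Multiplicative rules.* The Winnow2 rule of [Littlestone, 1988] keeps positive weights and, after an error, multiplies or divides the weights of the active inputs by a fixed $\alpha>1$. The logarithms of the weights then undergo Perceptron corrections with $c=\log\alpha$. Since taking logarithms preserves order, Lemma 1 holds for this rule too. To obtain a target with positive weights, add $k$ new inputs of target weight $0$, and switch on the same $k-1-i$ of them in $a_i$ and in $b_i$. Every example now contains exactly $k$ ones, so adding $2^k$ to all target weights and $k2^k$ to the threshold preserves the labels. Both sides of (2) gain the same terms, and the error is again at least $1/(2k)$. This reproves the theorem of [Servedio, 2002] that Winnow does not PAC learn positive threshold functions in polynomial time, which answered a question of [Schmitt, 1998].

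Schmitt asked whether some learning rule separates the three criteria. Our argument does not settle this, since it treats all three alike. We also do not know whether order or sign identification can require $2^{\Omega(n\log n)}$ corrections, under every order of presentation, on a sample that determines the order or the signs.

## References

[Anthony and Shawe-Taylor, 1993] M. Anthony and J. Shawe-Taylor. Using the Perceptron algorithm to find consistent hypotheses. *Combinatorics, Probability and Computing*, 2:385–387, 1993.

[Håstad, 1994] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[Mohri *et al.*, 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

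[Novikoff, 1962] A. Novikoff. On convergence proofs for Perceptrons. In *Symposium on Mathematical Theory of Automata*, pages 615–622. Polytechnic Institute of Brooklyn, 1962.

[Pitt and Valiant, 1988] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984, 1988.

[Schmitt, 1996] M. Schmitt. Lower bounds on identification criteria for Perceptron-like learning rules. In R. Trappl, editor, *Proceedings of EMCSR'96*, volume 2, pages 1049–1054, Vienna, 1996.

[Schmitt, 1998] M. Schmitt. Identification criteria and lower bounds for Perceptron-like learning rules. *Neural Computation*, 10:235–250, 1998.

[Servedio, 2002] R. A. Servedio. Perceptron, Winnow, and PAC learning. *SIAM Journal on Computing*, 31:1358–1369, 2002.

[Servedio, 2023] R. A. Servedio. Problem Set 2 for Computer Science 4252, Introduction to Computational Learning Theory. Columbia University, Fall 2023.

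[Siu and Bruck, 1991] K.-Y. Siu and J. Bruck. On the power of threshold circuits with small weights. *SIAM Journal on Discrete Mathematics*, 4:423–435, 1991.

[Valiant, 1984] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
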